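\documentclass[preprint,12pt]{elsarticle}
\usepackage{fullpage,amssymb,amsmath,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newproof{proof}{Proof}

\newcommand{\U}{\mathcal{U}}
\newcommand{\CON}{\mathit{CON}}
\newcommand{\TC}{\mathit{TC}}

\begin{document}

\begin{frontmatter}
\title{Constraint languages closed under minimal preference contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An infinite preference relation is stored as a formula, so a change to it is usable only if the result has a formula too. Mindolin and Chomicki obtained such a formula for minimal contraction when the discarded preferences are finitely stratifiable. Here we drop that condition. With linear or polynomial constraints, a definable minimal contraction need not exist, and its existence is undecidable. Our main result is that enlarging the language removes the obstacle without losing decidability. Call a constraint language tame if it is decidable and the finite members of each definable family of sets have a computable bound on their size. Linear and polynomial constraints are tame. We prove that every tame language has a tame extension, over the same domain, in which a minimal contraction of every definable preference relation by every definable set of preferences can be computed as a formula. The construction also handles relations with cycles, and it can protect any consistent definable set of preferences whose paths have bounded length. For contraction with dense-order constraints we give an explicit extension by unary predicates. Finally, we show that decidability alone is not a sufficient hypothesis.
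\end{abstract}
\end{frontmatter}

\section{Introduction}

In the binary relation framework \cite{Cho03,Kie02}, the preferences of a user form a \emph{strict partial order (SPO)} on all possible tuples. This order is usually infinite, and it is represented by a formula, as in constraint databases \cite{KKR95}.

Mindolin and Chomicki \cite{MC08,MC11} introduced \emph{minimal contraction}. The user names a set $\CON$ of preferences to be withdrawn from a relation $\succ$. The system removes them, together with an inclusion-minimal set of further preferences that restores transitivity. The user may then query the result and contract it again. By Zorn's lemma a minimal contraction always exists, but this scenario needs one that has a formula. An algorithm in \cite{MC11} produces such a formula for equality and order constraints when $\CON$ is \emph{finitely stratifiable}, that is, when the $\succ$-chains of end nodes of $\CON$-edges have bounded length. More general sets $\CON$ are left there for future work. The next example shows what can happen once arithmetic is allowed.

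\begin{example}\label{ex:price}
Ann compares cars by price alone and prefers the cheaper one: $x\succ y$ iff $x<y$. She then decides that a car which is more than $1000$ cheaper than another belongs to a different class, and should not count as better. Thus $\CON=\{xy \mid y-x>1000\}$.

One minimal contraction cuts the prices into bands $(1000k,\,1000(k+1)]$ and keeps the preferences inside each band. It has no linear or polynomial formula, and we show in Section~\ref{sec:fixed} that no other minimal contraction has one. Adding the bands to polynomial constraints would define the integers and make reasoning about preferences undecidable.

There are other solutions. If a set $A$ of prices and its complement are both dense, then $\{xy \mid x\in A,\ y\notin A,\ 0<y-x\le 1000\}$ is a minimal contraction. For a suitable $A$, adding this one to the language preserves decidability.
\end{example}

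The question is therefore whether a given constraint language lies inside a decidable language that is \emph{closed} under contraction. The larger language must handle all of its own formulas, including those produced by earlier contractions.

We answer this question positively for every \emph{tame} language, meaning a decidable language with computable bounds on the finite members of definable families (Definition~\ref{def:tame}). Dense-order, linear and polynomial constraints are tame. The results are as follows. First, an extension is needed: for linear and for polynomial constraints, it is undecidable whether a given instance has a minimal contraction in the original language (Theorem~\ref{thm:undec}). Second, and this is the main result, every tame language has a tame extension over the same domain in which minimal contraction is an algorithm from formulas to formulas, with no condition on $\succ$ or $\CON$ beyond definability (Theorem~\ref{thm:main}). In fact the algorithm finds a maximal SPO inside any definable irreflexive relation. Third, for contraction with dense-order constraints it suffices to add tests for divisibility of denominators by primes (Theorem~\ref{thm:dense}). Fourth, a consistent definable set of preferences with paths of bounded length can be protected (Theorem~\ref{thm:protect}). Finally, tameness cannot be weakened to decidability: one decidable language has an instance all of whose minimal contractions destroy decidability (Theorem~\ref{thm:sharp}). The main theorem is about computability, and we give no complexity bound for it.

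Its proof has two steps. Splitting the tuples into two thoroughly mixed classes reduces the problem to relations in which each edge begins only finitely many violations of transitivity (Section~\ref{sec:split}). For such relations, a generically chosen solution keeps the language tame (Section~\ref{sec:construction}).

\section{Basic notions}

A \emph{constraint language} $L$ is a first-order structure with a computable signature and a countably infinite, effectively coded domain $D$. Formulas may use elements of $D$ as constants, and \emph{definable} means definable by such a first-order formula. An \emph{extension} of $L$ adds relations on the same domain. We write $(L,T)$ for the extension by $T$. One can always make the definitions quantifier-free by adding a symbol for every formula.

\begin{definition}\label{def:tame}
A language is \emph{decidable} if the truth of its sentences is decidable. It is \emph{tame} if, in addition, from every formula $\varphi(y,\bar a)$ one can compute a number $k$ such that, for all values of $\bar a$, the set $\{y\in D\mid \varphi(y,\bar a)\}$ is infinite or has at most $k$ elements.
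\end{definition}

The second condition is an effective form of \emph{uniform finiteness}. It extends to sets of tuples, because such a set is finite iff all its projections are. In a tame language, ``there are infinitely many $\bar y$'' can thus be effectively rewritten as ``there are more than $k$ tuples $\bar y$''.

Our standard examples are \emph{dense-order constraints} $(\mathbb Q,<)$, \emph{linear constraints} $(\mathbb Q,<,+)$, and \emph{polynomial constraints}, given by the ordered field of real algebraic numbers. All three have effective quantifier elimination. They are tame, since the sum of the degrees of the atoms in a quantifier-free formula serves as $k$. They are also \emph{o-minimal} \cite{vdD98}: a definable subset of $D$ is a finite union of points and intervals with ends in $D\cup\{\pm\infty\}$. Moreover, a definable function of one variable is eventually constant or strictly monotone. The formulas used in \cite{MC11} amount to dense-order formulas that never compare two different attributes. Our negative results concern the larger languages only.

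Tuples range over $\U=D^m$, where the number $m$ of attributes is arbitrary. We view a relation $R\subseteq\U\times\U$ as a graph with edges $xy$. We write $\TC(R)$ for its transitive closure and $R^=$ for its reflexive closure. A \emph{preference relation} is an SPO, and a \emph{base contractor} of $\succ$ is any $\CON\subseteq{\succ}$. As in \cite{MC11}, a \emph{minimal full contractor} is an inclusion-minimal set $P^-$ such that $\CON\subseteq P^-\subseteq{\succ}$ and ${\succ}-P^-$ is transitive.

\begin{definition}
Let $R$ be irreflexive. A \emph{repair} of $R$ is an inclusion-maximal transitive subrelation of $R$. A set $S$ of edges is \emph{consistent} (with respect to $R$) if $\TC(S)\subseteq R$. An edge $xy$ is \emph{addable} to $S$ if $S\cup\{xy\}$ is consistent.
\end{definition}

Repairs are SPOs, and they are exactly the maximal consistent sets. A set $P^-\subseteq{\succ}$ is a minimal full contractor iff ${\succ}-P^-$ is a repair of ${\succ}-\CON$. We therefore work with repairs throughout.

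If $S\subseteq R$ is transitive, then $\TC(S\cup\{xy\})=S\cup\{uv\mid ux,yv\in S^=\}$. Hence
\begin{equation}\label{eq:add}
xy\text{ is addable to }S\iff \forall u,v\ (ux\in S^=\wedge yv\in S^=\Rightarrow uv\in R).
\end{equation}
For a repair $T$ this gives the minimality test of \cite{MC11} in the following form:
\begin{equation}\label{eq:max}
xy\notin T\iff \exists u,v\ (ux\in T^=\wedge yv\in T^=\wedge uv\notin R).
\end{equation}

\section{Contraction within a fixed language}\label{sec:fixed}

None of the three standard languages is closed under minimal contraction.

\begin{example}
In Example~\ref{ex:price}, suppose that $T$ is a linear or polynomial repair of ${\succ}-\CON$. The set of nodes that start a $T$-edge either misses or contains a ray $(a,\infty)$. In the first case, the edge from $x$ to $x+1$ is absent but addable for $x>a+1000$. In the second case, $f(x)=\sup\{y\mid xy\in T\}$ is a definable function with $x<f(x)\le x+1000$, so it is eventually strictly increasing. But on the ray, $xy\in T$ implies both $x<y$ and, by transitivity, $f(y)\le f(x)$. Both cases are impossible.
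\end{example}

\begin{example}\label{ex:dense}
Let $(l,a,b)\succ(l',a',b')$ iff $l=l'<a<b\le a'<b'$, and let $\CON$ consist of the $\succ$-edges with $b<a'$. Take a quantifier-free dense-order formula, and fix $l$ above all its constants. The edges of ${\succ}-\CON$ with this $l$ have the same order type, so the formula accepts all of them or none. Accepting all violates transitivity, and accepting none violates maximality.
\end{example}

With arithmetic, one cannot even recognize the solvable instances.

\begin{theorem}\label{thm:undec}{\bf (Undecidability of representability).}
Let $L$ be the language of linear or of polynomial constraints. Given linear formulas for a preference relation and a base contractor over six attributes, it is undecidable whether some minimal full contractor is definable in $L$.
\end{theorem}

\begin{proof}
We reduce from the halting problem for deterministic two-counter machines started with empty counters \cite{Min67}. Write a configuration as $c=(q,n_1,n_2,t)\in D^4$, where $t$ counts the steps. One step is a partial function $c\mapsto c'$ given by a linear formula. Let $c_0$ be the initial configuration. Take Boolean variables $X_c$ for $c\in D^4$ and $Y_t$ for $t\in D$, with the constraints
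\[
X_{c_0},\qquad X_c\Rightarrow X_{c'},\qquad X_{(q,n_1,n_2,t)}\Rightarrow (Y_t\ne Y_{t+1}).
\]
If the machine halts, there is a satisfying assignment with finitely many true variables, and it is definable. Otherwise $Y_t$ alternates along the natural numbers in every satisfying assignment, and by o-minimality none of them is definable.

Write the constraints as finite clauses. Give each variable $v$ a twin $\bar v$, replace $\neg v$ by $\bar v$, and add the clauses $v\vee\bar v$ and $\neg v\vee\neg\bar v$. Now every clause is \emph{positive} or \emph{negative}, and every variable occurs in a clause of each kind. Variables and clauses are coded by a tag and four numbers, and the incidence between them is linear.

Take nodes $(v,r)$ and $(C,r)$ for all variables $v$, clauses $C$ and $r\in D$. Let $R$ have the edges
\begin{itemize}
\item from $(C,r)$ to $(C,r+1)$, for every clause $C$;
\item from $(v,r)$ to $(C,r)$, if $v$ occurs in the positive clause $C$;
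\item from $(C,r)$ to $(v,r)$, if $v$ occurs in the negative clause $C$.
\end{itemize}
Let $\succ$ compare nodes first by increasing $r$ and then by kind, in the order negative clause, variable, positive clause. This is an SPO containing $R$. Put $\CON={\succ}-R$. The undirected graph underlying $R$ has no triangles. Hence $T\subseteq R$ is a repair iff no two $T$-edges are consecutive and, for each $xy\in R-T$, some $T$-edge enters $x$ or leaves $y$. We show that a definable repair exists iff a definable satisfying assignment does.

Given the assignment, let $T$ consist of the edges leaving nodes of true variables and the edges entering nodes of false variables. The nodes of true variables and negative clauses then have outgoing $T$-edges and no incoming ones. The nodes of false variables and positive clauses have incoming $T$-edges and no outgoing ones. As $T$ contains every $R$-edge from the first group to the second, it is a repair.

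Given a definable repair $T$, declare $v$ true if $(v,r)$ starts a $T$-edge for all large $r$. This assignment is definable. By o-minimality, if $v$ is false, then $(v,r)$ starts no $T$-edge for large $r$. Fix a clause $C$. The edges from $(C,r)$ to $(C,r+1)$ are eventually all in $T$ or all outside it, and only the second is possible. If $C$ is positive, maximality then forces, for each large $r$, a $T$-edge from some $(v,r)$ to $(C,r)$. Since $C$ is finite, one of its variables is true. If $C$ is negative, maximality forces, for each large $r$, a $T$-edge from $(C,r)$ to some $(v,r)$. That node starts no $T$-edge, so one of the variables of $C$ is false. \qed
\end{proof}

\section{Splitting a relation}\label{sec:split}

We now measure how far each edge is from obeying transitivity.

\begin{definition}
The \emph{forward} and \emph{backward conflict sets} of $xy\in R$ are
\[
W^+_R(x,y)=\{z\mid yz\in R,\ xz\notin R\},\qquad
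W^-_R(x,y)=\{z\mid zx\in R,\ zy\notin R\}.
\]
An irreflexive relation is \emph{almost transitive} if all its forward conflict sets are finite.
\end{definition}

Partition $\U$ into $A$ and $B$, and suppose that we keep every $R$-edge from $A$ to $B$. The only edges inside the two classes that can still be kept are those of
\begin{align*}
R_A&=\{xy\in R\cap (A\times A)\mid W^+_R(x,y)\subseteq A\},\\
R_B&=\{xy\in R\cap (B\times B)\mid W^-_R(x,y)\subseteq B\}.
\end{align*}
These two relations can be repaired independently, and no choice remains afterwards.

\begin{lemma}\label{lem:split}{\bf (Splitting).}
Let $R$ be irreflexive, let $T_A$ and $T_B$ be repairs of $R_A$ and $R_B$, and let $S=T_A\cup T_B\cup(R\cap(A\times B))$.
\begin{enumerate}
\item $S$ is transitive, and the set $T$ of all edges addable to $S$ is a repair of $R$ containing $S$.
\item $W^+_{R_A}(x,y)\subseteq W^+_R(x,y)$ for $xy\in R_A$, and $W^-_{R_B}(x,y)\subseteq W^-_R(x,y)$ for $xy\in R_B$.
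\end{enumerate}
\end{lemma}

\begin{proof}
Let $xy,yz\in S$. If the three nodes lie in one class, then $xz\in T_A\cup T_B$. Otherwise $x\in A$ and $z\in B$. If $y\in A$, then $z\notin W^+_R(x,y)$, and if $y\in B$, then $x\notin W^-_R(y,z)$. In both cases $xz\in R$, and so $xz\in S$.

Consider any transitive $S'$ with $S\subseteq S'\subseteq R$, and let $xy\in S'\cap(A\times A)$. If $z\in B$ and $yz\in R$, then $yz\in S$, so $xz\in R$. Thus $xy\in R_A$. Consequently $S'\cap(A\times A)$ is a transitive subrelation of $R_A$ containing $T_A$, and it equals $T_A$. Symmetrically, $S'\cap(B\times B)=T_B$. Hence $S'-S\subseteq B\times A$.

The set $T$ is the union of all such $S'$. Two consecutive $T$-edges cannot both lie in $B\times A$, so one of them is in $S$. They then belong to a common $S'$, which contains their composite. Thus $T$ is transitive. Being the greatest $S'$, it is a repair.

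For the second claim, note that for $xy,yz,xz\in R$ we have
\[
W^+_R(x,z)\subseteq W^+_R(x,y)\cup W^+_R(y,z).
\]
Indeed, a member $w$ of the left side lies in the first set on the right if $yw\in R$, and in the second otherwise. So $xy,yz\in R_A$ and $xz\in R$ imply $xz\in R_A$, which is the claim for $A$. Reversing all edges gives the claim for $B$. \qed
\end{proof}

The lemma already settles one case in every language, tame or not.

\begin{corollary}\label{cor:spare}
Let $R$ be irreflexive and definable. Suppose that for some attribute, the membership of $xy$ in $R$ does not depend on the values of $x$ and $y$ in that attribute. Then a repair of $R$ is definable in the same language.
\end{corollary}

\begin{proof}
Let $A$ consist of the tuples with one fixed value of that attribute. Every nonempty conflict set of $R$ meets both $A$ and $B$. By Lemma~\ref{lem:split}(2), $R_A$ and $R_B$ are transitive, so they are their own repairs. Apply Lemma~\ref{lem:split}(1) and \eqref{eq:add}. \qed
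\end{proof}

In general, we will choose $A$ so that every \emph{infinite} conflict set meets both classes. Then $R_A$ and the converse of $R_B$ are almost transitive.

\section{Construction of a minimal full contractor}\label{sec:construction}

Throughout this section $L$ is tame, and $[n]=\{1,\dots,n\}$. All constructions are uniform in the two algorithms of Definition~\ref{def:tame}.

\subsection{Cores of definable sets}

Let $X\subseteq\U^n$ and $I\subseteq[n]$. We call $c\in\U^I$ a \emph{core} of $X$ if, for every finite $Z\subseteq\U$, some $\bar x\in X$ extends $c$ and has $x_i\notin Z$ for all $i\notin I$. A core is \emph{minimal} if no proper restriction of it is a core. Each member of $X$ is a core, so it extends a minimal core. The next lemma is an effective version of a fact used for generic expansions in \cite{Win75,CP98}.

\begin{lemma}\label{lem:cores}
Let $X_{\bar a}\subseteq\U^n$ be a definable family. For each $I\subseteq[n]$, one can compute a formula stating that $c\in\U^I$ is a minimal core of $X_{\bar a}$. One can also compute a bound, independent of $\bar a$, on the number of minimal cores.
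\end{lemma}

\begin{proof}
We first show, by the usual sunflower argument, that
\begin{quote}
$(*)$ in any infinite set of cores, some member has a proper restriction that is a core.
\end{quote}
Choose a sequence of distinct members with a common domain $I$. Passing to subsequences, make each coordinate either constant or injective. The set $J$ of constant coordinates is a proper subset of $I$. Given a finite $Z$, some member of the sequence avoids $Z$ on $I-J$, and it has an extension in $X_{\bar a}$ that avoids $Z$ outside $I$. So the common restriction to $J$ is a core. This proves $(*)$, and it follows that there are finitely many minimal cores.

We construct formulas for being a core by induction on $n$. For $n=0$, the empty tuple is a core iff $X_{\bar a}\neq\emptyset$. Let $n>0$. A nonempty $c$ is a core iff the empty tuple is a core of the fibre of $X_{\bar a}$ over $c$, and this is definable by induction. Let $\mathcal C$ be the set of nonempty cores none of whose nonempty proper restrictions is a core. If $\mathcal C$ is infinite, then the empty tuple is a core by $(*)$. If $\mathcal C$ is finite, then it is not, because every member of $X_{\bar a}$ extends a member of $\mathcal C$ and so has an entry in one fixed finite set. By tameness, we can compute a formula stating that $\mathcal C$ is infinite. This completes the induction.

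The minimal cores with domain $I$ thus form a definable family of finite sets, and tameness supplies the bound. \qed
\end{proof}

\subsection{Computing a repair: almost transitive relations}

Let $R$ be definable and almost transitive, and write $W=W^+_R$. By tameness, we can compute a bound $k$ on the size of all sets $W(x,y)$.

For $E\subseteq[n]^2$ and $\bar x\in\U^n$, put $E(\bar x)=\{x_ix_j\mid ij\in E\}$. Effectively enumerate all pairs $(X_s,E_s)$, $s\ge0$, consisting of a definable set $X_s\subseteq\U^n$, given by a formula, and a graph $E_s\subseteq[n]^2$, for any $n$. Start with $p_0=\emptyset$. Step $s$ \emph{succeeds} if $p_s\cup E_s(\bar x)$ is consistent for some $\bar x\in X_s$. In that case let $p_{s+1}=p_s\cup E_s(\bar x)$ for the first such $\bar x$. Otherwise let $p_{s+1}=p_s$. Consistency of a bounded number of edges is first-order expressible, so every step is computable.

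The union $T=\bigcup_s p_s$ is consistent, and therefore
\begin{equation}\label{eq:generic}
\text{step $s$ succeeds}\iff \exists\bar x\in X_s\ \ E_s(\bar x)\subseteq T .
\end{equation}
Every single edge is offered at some step, so $T$ is a maximal consistent set. We call it the \emph{generic repair} of $R$ over $L$. Our goal is to show that $(L,T)$ is tame.

A \emph{basic formula} has the form
\[
\exists\bar x\in X_{\bar a}\ \ E(\bar x)\subseteq T,
\]
where the family $X_{\bar a}\subseteq\U^n$ is definable in $L$. A tuple $\bar x$ as in the formula is a \emph{witness}. A \emph{positive formula} is a finite disjunction of basic formulas. Up to effective rewriting, the positive formulas include all $L$-formulas and all atoms $xy\in T$, and they are closed under $\wedge$, $\vee$ and $\exists$. By \eqref{eq:max}, they also include the negated atoms $xy\notin T$.

A basic formula is \emph{normal} if $E$ is transitive and there is a graph $\rho$, with $E\subseteq\rho\subseteq[n]^2$, such that for all $\bar a$ and all $\bar x\in X_{\bar a}$:
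\begin{enumerate}
\item[(N1)] the entries $x_1,\dots,x_n$ are distinct;
\item[(N2)] $x_ix_j\in R$ iff $ij\in\rho$;
\item[(N3)] $W(x_i,x_j)\subseteq\{x_1,\dots,x_n\}$ for all $ij\in E$.
\end{enumerate}
Every basic formula can be effectively split into a disjunction of normal ones. First distinguish the patterns of equalities among the entries, and merge equal coordinates. Next replace $E$ by $\TC(E)$ and require $E(\bar x)\subseteq R$. This does not change the witnesses. Then distinguish how many elements of $\bigcup_{ij\in E}W(x_i,x_j)$ are not yet entries. There are at most $k|E|$ of them, and we list them in new coordinates that are isolated in $E$. Finally, distinguish the possible graphs $\rho$. Each original coordinate is represented by a coordinate in each of the resulting formulas.

Fix a normal formula. For $c\in\U^I$, let $T_c=\{ij\in I^2\mid c_ic_j\in T\}$. Call $c$ \emph{good} if
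\[
E\cap I^2\subseteq T_c\qquad\text{and}\qquad \TC(E\cup T_c)\subseteq\rho .
\]
Goodness is a Boolean combination of the atoms $c_ic_j\in T$. The next lemma shows that this test on a core accounts for all interaction with the rest of $T$.

\begin{lemma}\label{lem:extend}
For a normal formula and any value of $\bar a$:
\begin{enumerate}
\item every restriction of a witness is good;
\item if $c\in\U^I$ is a good core of $X_{\bar a}$ and $Z_0\subseteq\U$ is finite, then some witness $\bar x$ extends $c$ and has $x_i\notin Z_0$ for all $i\notin I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from (N2), since $T$ is a transitive subrelation of $R$.

For the second, the members of $X_{\bar a}$ that extend $c$ and avoid $Z_0$ outside $I$ form a definable set. This set, paired with $E$, is treated at some step $s$. By \eqref{eq:generic} it suffices to show that this step succeeds. Let $V$ be the finite set consisting of the nodes of $p_s$ and the entries of $c$. Let $p=T\cap(V\times V)$, which is transitive and contains $p_s$. Since $R$ is almost transitive, the set
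\[
Z=Z_0\cup V\cup\bigcup_{uv\in p}W(u,v)
\]
is finite. Choose $\bar x\in X_{\bar a}$ extending $c$ with $x_i\notin Z$ for $i\notin I$, and call these $x_i$ \emph{new}. The entries of $\bar x$ that lie in $V$ are exactly those of $c$. We show that $p\cup E(\bar x)$ is consistent.

Take a path from $y$ to $z$ in $p\cup E(\bar x)$. We must show that $yz\in R$. New nodes meet only edges of $E(\bar x)$, and $E(\bar x)$ is transitive by (N1). So we may shortcut all new interior nodes. If a single edge remains, it belongs to $R$. Assume that at least two remain, and let $u$ and $v$ be the first and the last node of the path that lie in $V$. As $c$ is good, the edges of $E(\bar x)$ inside $V$ belong to $p$. Hence the part of the path from $u$ to $v$ lies in $p$, and $uv\in p^=$.

Suppose that $y\in V$. Then $yv\in p$, and we are done if $z=v$. Otherwise $z$ is new. Then $vz\in R$ and $z\notin W(y,v)$ by the choice of $Z$, so $yz\in R$.

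Suppose that $y$ is new, and assume $yz\notin R$. We have $yu\in E(\bar x)$, so $u$ is an entry of $c$. We claim that $v$ is one too. If $z$ is new, this holds because $vz\in E(\bar x)$. If not, then $v=z$ and $uz\in p$, so $z\in W(y,u)$, and the claim follows from (N3). Therefore $y$ is joined to $z$, through $u$ and $v$, by the image of a path in $E\cup T_c$. Goodness and (N2) give $yz\in R$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:tame}
If $T$ is the generic repair of a definable almost transitive relation over a tame language $L$, then $(L,T)$ is tame.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:extend}, a normal formula holds iff some minimal core of $X_{\bar a}$ is good. Its negation can thus be expressed as follows: for each $I\subseteq[n]$ there exist $c^1,\dots,c^r$ that list all minimal cores with domain $I$, and none of them is good. By Lemma~\ref{lem:cores}, $r$ has a computable bound and the listing condition is an $L$-formula. So the negation is positive. It follows that positive formulas are effectively closed under negation, and every formula of $(L,T)$ can be rewritten as a positive one. A basic sentence is decided by running the construction up to its step and using \eqref{eq:generic}. Hence $(L,T)$ is decidable.

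Now take a formula $\varphi(y,\bar a)$ and make it positive. In each basic formula, add a coordinate equal to $(y,\dots,y)\in\U$, and take the union of the sets $X_{y\bar a}$ over all $y$. After normalization, $\{(y,\dots,y)\mid\varphi(y,\bar a)\}$ is a finite union of sets
\[
Y_{\bar a}=\{x_i\mid \bar x\in X_{\bar a},\ E(\bar x)\subseteq T\},
\]
each given by a normal formula and an index $i$. If some good minimal core has a domain that omits $i$, then $Y_{\bar a}$ is infinite by Lemma~\ref{lem:extend}(2). Otherwise, by Lemma~\ref{lem:extend}(1), every element of $Y_{\bar a}$ is the $i$th entry of a minimal core. Then $|Y_{\bar a}|$ is at most the bound of Lemma~\ref{lem:cores}. The sum of these bounds works for $\varphi$. \qed
\end{proof}

\subsection{Computing a repair: arbitrary relations}

Algorithm~\ref{alg:repair} combines three generic repairs. The first supplies the partition, and the other two deal with its classes. Here $0$ and $1$ denote two fixed elements of $D$.

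\begin{algorithm}[ht]
\caption{{\tt repair}($L$, $R$)}\label{alg:repair}
\begin{algorithmic}[1]
\REQUIRE $L$ is tame, $R\subseteq\U\times\U$ is irreflexive and definable in $L$
\STATE $R_0:=$ the relation on $D^{m+1}$ with the edges $(x,0)(x,1)$ and $(x,1)(x,0)$ for $x\in\U$
\STATE $T_0:=$ the generic repair of $R_0$ over $L$
\STATE $A:=\{x\mid (x,0)(x,1)\in T_0\}$, \ $B:=\U-A$
\STATE $T_A:=$ the generic repair of $R_A$ over $(L,T_0)$
\STATE $T_B:=$ the converse of the generic repair of $R_B^{-1}$ over $(L,T_0,T_A)$
\STATE $S:=T_A\cup T_B\cup(R\cap(A\times B))$
\RETURN the language $(L,T_0,T_A,T_B)$ and the formula on the right of \eqref{eq:add}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}{\bf (Closure under minimal contraction).}
Every tame language $L$ has a tame extension $L^*$ with the following property. From an $L^*$-formula defining an irreflexive relation, over any number of attributes, one can compute an $L^*$-formula defining a repair of it. In particular, from $L^*$-formulas for a preference relation and an arbitrary base contractor, one can compute an $L^*$-formula for a minimal full contractor.
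\end{theorem}

\begin{proof}
We first verify Algorithm~\ref{alg:repair}. Nodes of $R_0$ have out-degree at most one, so $R_0$ is almost transitive and $(L,T_0)$ is tame. Let $Y\subseteq\U$ be infinite and definable in $L$. The step that offers the single edges $(x,0)(x,1)$ with $x\in Y$ succeeds, because only finitely many $x$ have been used before it. The same holds for the step offering the reverse edges. Since $T_0$ never contains both directions, $Y$ meets both $A$ and $B$.

For $xy\in R_A$, the set $W^+_R(x,y)$ is definable in $L$ and misses $B$, so it is finite. By Lemma~\ref{lem:split}(2), $R_A$ is almost transitive. Symmetrically, so is $R_B^{-1}$. Two more applications of Lemma~\ref{lem:tame} show that the returned language is tame. By Lemma~\ref{lem:split}(1), the returned formula defines a repair of $R$.

Now put $L_0=L$, and fix a computable enumeration $s\mapsto(i,j)$ of all pairs of natural numbers in which $j\le s$. At stage $s$, test whether the $i$th formula of $L_j$ defines an irreflexive binary relation on some $D^m$. If so, obtain $L_{s+1}$ by applying Algorithm~\ref{alg:repair} to this relation over $L_s$. Otherwise put $L_{s+1}=L_s$. Index the new symbols by their stage, and let $L^*=\bigcup_s L_s$. Every formula of $L^*$ belongs to some $L_s$ that can be read off the formula, and the two algorithms for $L_s$ are computable from $s$. Hence $L^*$ is tame. To repair a given relation, run the construction up to a stage that treats its formula. For contraction, compute a repair $T$ of ${\succ}-\CON$ and return ${\succ}-T$. \qed
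\end{proof}

A user who starts with linear or polynomial constraints can thus contract any number of times without leaving $L^*$. After every contraction, the best tuples of a finite table can be computed, and containment and equivalence of preference relations remain decidable.

\section{Contraction with dense-order constraints}

The new relations in Theorem~\ref{thm:main} come from an enumeration. For dense-order constraints, where Example~\ref{ex:dense} shows that some extension is needed, explicit ones suffice. For a prime $\pi$, let $P_\pi(a)$ mean that $\pi$ divides the denominator of $a\in\mathbb Q$ in lowest terms. Let $L_{\rm den}$ be $(\mathbb Q,<)$ extended by all the $P_\pi$.

Every pattern of truth values of finitely many $P_\pi$ occurs densely. Indeed, let $d$ be the product of the primes required to divide the denominator, and let $\ell$ be a prime not mentioned in the pattern. The fractions $(1+d\ell t)/(d\ell^j)$, for $t\in\mathbb Z$ and $j\ge1$, are in lowest terms and are dense. So a noncontradictory set of such conditions on a variable can be met in every open interval. Quantifiers can therefore be eliminated exactly as for $(\mathbb Q,<)$.

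\begin{theorem}\label{thm:dense}{\bf (Explicit closure).}
From an $L_{\rm den}$-formula defining an acyclic relation $R$, one can compute a quantifier-free $L_{\rm den}$-formula defining a repair of $R$. This applies to $R={\succ}-\CON$ for all preference relations and base contractors definable in $L_{\rm den}$.
\end{theorem}

\begin{proof}
Make the formula quantifier-free. Let $K$ be its set of constants, and choose a prime $\pi$ such that $P_\pi$ does not occur in it. Let $A$ consist of the tuples with an even number of distinct values satisfying $P_\pi$, and let $B=\U-A$.

Suppose that $z\in W^+_R(x,y)$ contains a value $a$ that occurs in none of $K$, $x$ and $y$. Replace all occurrences of $a$ by a nearby value that agrees with $a$ on the predicates of the formula and disagrees on $P_\pi$. The new tuple is still in $W^+_R(x,y)$, but it lies in the other class. Write $Q=R_A$. By Lemma~\ref{lem:split}(2), we conclude that
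\begin{quote}
$(**)$ for $xy\in Q$, the tuples in $W^+_Q(x,y)$ use only values from $K$, $x$ and $y$.
\end{quote}
Define $T_A\subseteq Q$ by the rule
\begin{equation}\label{eq:prefix}
xy\in T_A\iff xy\in Q\ \wedge\ \neg\exists z\in W^+_Q(x,y)\ \ yz\in T_A .
\end{equation}
The recursive calls follow a $Q$-path. By $(**)$ this path stays among at most $N=(|K|+2m)^m$ tuples, and by acyclicity it repeats none of them. So the recursion has depth at most $N$, and unfolding it gives a formula for $T_A$.

Call $(x,y,z)$ \emph{bad} if $xy,yz\in T_A$ and $xz\notin T_A$. For a bad triple, rule \eqref{eq:prefix} for $xy$ gives $xz\in Q$. The rule for $xz$ then gives $w\in W^+_Q(x,z)$ with $zw\in T_A$. Since $xw\notin Q$, the rule for $xy$ gives $yw\notin T_A$. Thus $(y,z,w)$ is bad as well. By $(**)$, repeating this step yields an infinite $Q$-path inside a finite set, which is impossible. Hence $T_A$ is transitive. By \eqref{eq:prefix}, no further edge of $Q$ is addable, so $T_A$ is a repair of $R_A$.

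The same argument with the edges reversed gives a repair of $R_B$. Apply Lemma~\ref{lem:split} and eliminate the quantifiers. \qed
\end{proof}

Rule \eqref{eq:prefix} is the rule behind the \emph{prefix} contractors of \cite{MC11}. There it terminates because of stratifiability, and here because of the splitting. Once the formula is computed, comparing two tuples takes a fixed number of comparisons and divisibility tests.

\section{Preference-protecting contraction}

The user may also name a set $P^+$ of preferences that must survive \cite{MC11}. Clearly $P^+$ has to be consistent. If its paths have bounded length, as they do for every finite consistent $P^+$, no other condition is needed.

\begin{theorem}\label{thm:protect}
Let an irreflexive relation $R$ and a consistent set $P^+\subseteq R$ be given by $L^*$-formulas, and suppose that the $P^+$-paths have bounded length. Then one can compute an $L^*$-formula for a repair of $R$ containing $P^+$. If $R$ is acyclic, the same holds with $L_{\rm den}$ in place of $L^*$.
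\end{theorem}

\begin{proof}
By decidability, we can find the length $h$ of a longest $P^+$-path. Then $\TC(P^+)$ is definable and has the same $h$, so assume that $P^+$ is transitive. We use induction on $h$. For $h=0$, apply Theorem~\ref{thm:main} or Theorem~\ref{thm:dense}.

Let $h>0$, and let $R'\subseteq R$ be the set of edges addable to $P^+$, which is definable by \eqref{eq:add}. Every transitive relation between $P^+$ and $R$ lies in $R'$. Hence a repair of $R'$ containing $P^+$ is a repair of $R$. If $xy\in P^+$ and $yz\in R'$, then $xz\in\TC(P^+\cup\{yz\})\subseteq R'$. So $W^+_{R'}(x,y)$ is empty, and by symmetry so is $W^-_{R'}(x,y)$.

Let $B$ be the set of end nodes of $P^+$-edges, and let $A=\U-B$. Each $P^+$-edge goes from $A$ to $B$ or lies inside $B$. Those inside $B$ form a transitive subrelation of $R'_B$ whose paths are shorter than $h$. By induction, compute a repair of $R'_B$ containing them. Compute any repair of $R'_A$. The relation $S$ of Lemma~\ref{lem:split} then contains $P^+$, and so does the resulting repair of $R'$. \qed
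\end{proof}

Since $R$ may have cycles, this gives an operator in $L^*$ that adds and discards preferences in one step. Let $P^+$ be a definable SPO of new preferences, with paths of bounded length and disjoint from $\CON$. Taking $R=({\succ}\cup P^+)-\CON$, we obtain a maximal SPO inside $R$ that contains $P^+$, even if $P^+$ contradicts $\succ$.

\section{Contraction without uniform finiteness}

The bounds in Definition~\ref{def:tame} cannot be omitted from the hypothesis of Theorem~\ref{thm:main}. This remains so if we ask only for a decidable extension and for a single contraction.

\begin{theorem}\label{thm:sharp}{\bf (Decidability is not enough).}
There are a decidable language $L$, a definable preference relation $\succ$ and a definable base contractor $\CON$ such that $(L,P^-)$ is undecidable for every minimal full contractor $P^-$ of $\succ$ by $\CON$.
\end{theorem}

The instance asks only for a maximal matching on each of many infinite paths. The paths are linked by grids in such a way that every choice of matchings draws every finite picture on some grid. The proof is given in Appendix~A.

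\section{Related work}

\subsection{Relationships with other operators of preference change}

The closest work is \cite{MC08,MC11}, from which we take the problem, the test \eqref{eq:max}, the prefix rule and the notion of protection. For finitely stratifiable base contractors, that method stays within the original language and can protect sets with unbounded paths. Ours enlarges the language, and in return applies to all definable base contractors and to all tame languages. The revision operators of \cite{Cho07} need restrictions on conflicts to produce an SPO. Theorem~\ref{thm:protect} tolerates conflicts, although it never infers preferences outside the union of its inputs. Finite instances are studied in \cite{ALL18,CGJR15}. The description of transitive subrelations of triangle-free graphs used in Theorem~\ref{thm:undec} appears in \cite{CGJR15}.

\subsection{Relationships with model theory}

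Winkler \cite{Win75} showed that a model-complete theory with uniform finiteness can be expanded generically by new symbols and by Skolem functions. Chatzidakis and Pillay \cite{CP98} developed the theory of generic predicates; see also \cite{KR18}. The set $A$ in Algorithm~\ref{alg:repair} is such a predicate, and the construction of generic repairs is an instance of finite forcing \cite{BR70}. Unlike a free predicate or a Skolem function, a repair must satisfy constraints along paths of unbounded length. Lemmas~\ref{lem:split} and~\ref{lem:extend} are what make the generic method applicable to it.

Ramakrishnan and Steinhorn \cite{RS14} proved that a definable partial order in an o-minimal structure extends to a definable total order. That is a definable version of another classical consequence of Zorn's lemma. Section~\ref{sec:fixed} shows that its analogue for maximal transitive subrelations fails.

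\subsection{Other related frameworks}

Finite representability is also an obstacle in belief contraction. For linear temporal logic, effective contraction operators based on B\"uchi automata, and the related undecidability results, are discussed in \cite{GKR26}. The objects contracted there are theories, and preferences serve to select the result.

\section{Conclusions and future work}

Minimal contraction can lead out of each of the three standard constraint languages, but every tame language has a tame extension that is closed under it. The extension also supports the removal of cycles and the protection of preferences with paths of bounded length.

Several questions remain open. We do not know whether, for linear or polynomial constraints, the new relations can be chosen so that they are evaluated in polynomial time. We do not know whether the bound on paths in Theorem~\ref{thm:protect} is needed. Linear constraints over the integers are decidable but not tame. Corollary~\ref{cor:spare} applies to them, but we do not know whether they have a decidable extension closed under contraction. Finally, our algorithms choose among the minimal contractions without regard to their meaning, and it would be useful to let the user guide the partition.

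\section*{Appendix A}

We prove Theorem~\ref{thm:sharp} using four classical results.
\begin{itemize}
\item For all $k\ge2$, $c$ and $g$, there is a finite $k$-uniform hypergraph whose incidence graph has girth greater than $g$, and in which every $c$-colouring of the vertices has a monochromatic hyperedge \cite{EH66}. It can be found by search.
\item Every first-order formula over a finite relational signature is effectively equivalent to a Boolean combination of formulas that are local around its free variables and \emph{basic local sentences}. The latter assert that there are $s$ elements, at pairwise distance greater than $2r$, whose $r$-balls satisfy a given formula \cite{Gai82}. Distance is measured in the graph joining elements that occur together in a relation.
\item Truth of first-order sentences in an automatic structure, with elements as constants, is decidable uniformly in the presentation \cite{KN95}.
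\item It is undecidable whether a first-order sentence about one binary relation has a finite model (Trakhtenbrot's theorem; see \cite{Lib04}).
\end{itemize}

A \emph{rod} is a copy of $\mathbb Z$ with $i\succ j$ iff $i<j$. Its elements are \emph{points}. A \emph{board} is a copy of $\mathbb Z^2$ with three total preorders, which compare its \emph{cells} $(i,j)$ by $i$, by $j$ and by $i-j$. A \emph{frame} is a disjoint union of rods and boards, together with the graph of a map $h$ from cells to points under which every point has countably infinitely many preimages. Its \emph{incidence multigraph} has the rods and boards as vertices. Each cell $e$ contributes an edge joining its board to the rod of $h(e)$. The \emph{girth} of the frame is the girth of this multigraph.

For $n\ge1$ we construct a frame $F_n$. Choose a matrix $\kappa:[w]^2\to\{0,1,2\}$ that contains every $n\times n$ matrix over $\{0,1,2\}$ as a contiguous block. Take a hypergraph as above with $k=w^2$, $c=8$ and $g=n$. Create a rod for each vertex and a board for each hyperedge. On each board, match the cells of $[w]^2$ with the vertices of the hyperedge, and let $h$ send $(i,j)$ to position $\kappa(i,j)$ of the matching rod. Then complete the structure by repeating two operations. Give each cell without an image the point $0$ of a new rod. Give each point, once, a sequence of new boards attached by their cells $(0,0)$. These operations create no cycles, so $F_n$ has girth greater than $n$. Let $L$ be the disjoint union of all the $F_n$.

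\begin{lemma}
$L$ is decidable.
\end{lemma}

\begin{proof}
Name an element of $F_n$ by its route from one of the finitely many initial rods and boards. The route is a word of blocks, each coding in binary a position on a rod, a position on a board, or the index of an attached board. The order and the preorders relate words that differ only in the last block, and they impose a linear inequality on that block. With finitely many exceptions, $h$ deletes the last two blocks of the name of an attaching cell, and appends the block $0$ to the name of any other cell. Hence $F_n$ is automatic, uniformly in $n$. So is $L_N=F_1\cup\dots\cup F_N$.

In a frame of girth greater than $2r+1$, the rods and boards within incidence distance $r$ of a given one induce a tree. They contain the $r$-ball of each element of the given rod or board. Any two points of such frames have isomorphic $r$-balls, and so do any two cells. To see this, match the two centres and proceed outwards along the trees. A matched pair of elements extends to their rods or boards by a translation. For matched cells, match their images. For matched points, match their remaining preimages, which form countably infinite sets.

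Given a sentence, regard its constants as free variables and put it in the local form above. Let $r$ and $s$ bound the parameters of its basic local sentences. Choose $N\ge 2r+1+s$ so that $L_N$ contains the constants. The local formulas have the same values in $L_N$ and in $L$. A basic local sentence that is true in $L_N$ is true in $L$. Conversely, suppose that it is true in $L$ and one of its witnesses lies outside $L_N$. Then each of $F_{2r+2},\dots,F_{2r+1+s}$ contains an element with an isomorphic ball, so it is true in $L_N$. Thus the given sentence can be decided in $L_N$. \qed
\end{proof}

\medskip\noindent{\sc Proof of Theorem~\ref{thm:sharp}.}
Let $\CON$ consist of the $\succ$-edges between nonconsecutive points. Let $P^-$ be any minimal full contractor, and put $T={\succ}-P^-$. Call a point \emph{black} if it starts a $T$-edge, and \emph{white} otherwise. Give each cell $e$ the colour of $h(e)$.

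On any rod, the positions $0,1,2$ are not all black, since $T$ has no two consecutive edges. They are not all white, since the edge from $1$ to $2$ would then be absent but addable. So each rod determines a surjection $\gamma:\{0,1,2\}\to\{\text{black},\text{white}\}$. In $F_n$, some hyperedge has the same $\gamma$ on all its rods. The cells $[w]^2$ of its board display $\gamma\circ\kappa$, which contains every $n\times n$ black-and-white matrix as a contiguous block.

Two cells on a common diagonal of a board determine a finite directed graph. Its vertices are the cells of that diagonal between the two, ends included. It has an edge from $e$ to $e'$ iff the cell in the row of $e$ and the column of $e'$ is black. This graph is definable in $(L,P^-)$ from the two cells by fixed formulas, and every nonempty finite directed graph occurs in this way. For a sentence $\sigma$ about one binary relation, we can thus compute a sentence of $(L,P^-)$ stating that some two cells determine a model of $\sigma$. It is true iff $\sigma$ has a finite model. Hence $(L,P^-)$ is undecidable. \qed

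\begin{thebibliography}{99}

\bibitem{ALL18} N.~Alechina, F.~Liu, B.~Logan. Efficient minimal preference change. \emph{Journal of Logic and Computation} 28, 2018.

\bibitem{BR70} J.~Barwise, A.~Robinson. Completing theories by forcing. \emph{Annals of Mathematical Logic} 2:119--142, 1970.

\bibitem{CGJR15} S.~Chakraborty, S.~Ghosh, N.~Jha, S.~Roy. Maximal and maximum transitive relation contained in a given binary relation. In \emph{COCOON}, 2015. arXiv:1805.08953.

\bibitem{CP98} Z.~Chatzidakis, A.~Pillay. Generic structures and simple theories. \emph{Annals of Pure and Applied Logic} 95:71--92, 1998.

\bibitem{Cho03} J.~Chomicki. Preference formulas in relational queries. \emph{ACM Transactions on Database Systems} 28:427--466, 2003.

\bibitem{Cho07} J.~Chomicki. Database querying under changing preferences. \emph{Annals of Mathematics and Artificial Intelligence} 50:79--109, 2007.

\bibitem{vdD98} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

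\bibitem{EH66} P.~Erd\H{o}s, A.~Hajnal. On chromatic number of graphs and set-systems. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 17:61--99, 1966.

\bibitem{Gai82} H.~Gaifman. On local and non-local properties. In \emph{Proceedings of the Herbrand Symposium}, North-Holland, 1982.

\bibitem{GKR26} H.~Gai{\ss}er, D.~Klumpp, J.~S.~Ribeiro. Constructive preference relations: navigating undecidability in rational LTL contraction. arXiv:2606.16957, 2026.

\bibitem{KKR95} P.~Kanellakis, G.~Kuper, P.~Revesz. Constraint query languages. \emph{Journal of Computer and System Sciences} 51:26--52, 1995.

\bibitem{KN95} B.~Khoussainov, A.~Nerode. Automatic presentations of structures. In \emph{Logic and Computational Complexity}, LNCS 960, 1995.

\bibitem{Kie02} W.~Kie{\ss}ling. Foundations of preferences in database systems. In \emph{VLDB}, 2002.

\bibitem{KR18} A.~Kruckman, N.~Ramsey. Generic expansion and Skolemization in NSOP$_1$ theories. \emph{Annals of Pure and Applied Logic} 169, 2018. arXiv:1706.06616.

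\bibitem{Lib04} L.~Libkin. \emph{Elements of Finite Model Theory}. Springer, 2004.

\bibitem{MC08} D.~Mindolin, J.~Chomicki. Minimal contraction of preference relations. In \emph{AAAI}, 2008.

\bibitem{MC11} D.~Mindolin, J.~Chomicki. Contracting preference relations for database applications. \emph{Artificial Intelligence} 175:1092--1121, 2011. arXiv:0903.1878.

\bibitem{Min67} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{RS14} J.~Ramakrishnan, C.~Steinhorn. Definably extending partial orders in totally ordered structures. \emph{Mathematical Logic Quarterly} 60:205--210, 2014.

\bibitem{Win75} P.~Winkler. Model-completeness and Skolem expansions. In \emph{Model Theory and Algebra}, Lecture Notes in Mathematics 498, 1975.

\end{thebibliography}

\end{document}
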